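# Adaptive and efficient estimation in the functional partially linear quantile regression model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study functional partially linear quantile regression at a fixed quantile level. The smoothness of the slope function, the polynomial decay rate of the covariance eigenvalues and the form of the heteroscedasticity are all unknown. Under fourth moment conditions on the covariates, a mild smoothness restriction and a regular conditional error density, one data-driven slope estimator attains the minimax rate with no logarithmic loss. If linear functionals of the random curve have bounded kurtosis and the spectrum has no long plateaus, it satisfies an oracle inequality with leading constant one, in which every Fourier coefficient has its efficient variance. When the principal component scores are also independent, it attains the exact minimax constant over Sobolev ellipsoids. Under the kurtosis bound and somewhat more smoothness, the estimator of the finite dimensional parameter is asymptotically normal and efficient. The errors need no moments, and their density need not be continuous in the covariates.

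**Keywords** Functional linear regression · Quantile regression · Adaptive estimation · Oracle inequality · Efficiency

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes a chosen part of a conditional distribution, and it tolerates both heavy tails and heteroscedasticity. Under heteroscedasticity the usual estimator is generally inefficient. Newey and Powell (1990) showed that the efficient procedure weights each observation by the conditional density at the quantile. Lee (2003) extended this to partially linear models.

For functional covariates, Cardot et al. (2005) proposed a spline quantile estimator. Kato (2012) analysed the principal component estimator in the framework of Hall and Horowitz (2007). Suppose that the eigenvalues decay like $j^{-a}$ with gaps at least of order $j^{-a-1}$, and that the slope coefficients are $O(j^{-b})$ with $b>a/2+1$. Kato proved that keeping about $n^{1/(a+2b)}$ components gives the minimax rate $n^{-(2b-1)/(a+2b)}$. Lu et al. (2014) added scalar covariates, following the mean regression model of Shin (2009). Their main theorem gives a rate for the slope and asymptotic normality of the scalar coefficients, with a variance formula for homoscedastic errors. Related models are treated by Tang and Cheng (2014), Tang and Kong (2017) and Zhou et al. (2022).

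The theorems of Kato and of Lu et al. require $a$ and $b$ to be known, and both papers examine data-driven truncation only by simulation. Neither identifies the constant in the slope risk or uses heteroscedasticity to gain precision. In functional mean regression, Comte and Johannes (2012) and Cai et al. (2018) adapt up to a constant factor, and Meister (2011) found the exact minimax constant for homoscedastic Gaussian errors. We know of no published result for functional quantile regression that adapts to the smoothness and to the heteroscedasticity together.

This paper gives such a result, with an estimator that uses neither $a$, $b$ nor the error law.

- Under Kato's moment, eigenvalue decay and density conditions, it attains the minimax rate whenever $b>1/2$ and $a+2b>3$. No eigenvalue gaps are needed.
- Under a kurtosis bound and a weak regularity condition on the spectrum, its loss is asymptotically no larger than the risk of the best monotone filter applied to efficient coefficient estimates, up to a remainder $n^{-1+o(1)}$. If the scores are also independent, we obtain the exact minimax constant. Its noise level is $\tau(1-\tau)/Ef^2$, where $f$ is the conditional density at the $\tau$th quantile.
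- Under the kurtosis bound and $a+2b>4$, the scalar coefficients are estimated efficiently. The regression of the scalar covariates on the curve need not have a square integrable slope.

Two difficulties arise. The density $f$ is only a measurable function on an infinite dimensional space, so it can be estimated consistently but at no guaranteed rate. Also, under heteroscedasticity the omitted components bias the retained ones, and the error in linearizing the fit grows with its dimension. We therefore estimate each block of coefficients from a fit of its own dimension. The selection rule is of the type introduced by Lepski (1990). The shrinkage step adapts the blockwise method of Efromovich and Pinsker (1984), in the penalized form of Cavalier and Tsybakov (2001, 2002), from whom we also take the weakly geometric blocks and the monotone oracle.

Section 2 describes the model and the benchmarks. Section 3 constructs the estimator, Sect. 4 states its properties, and Sect. 5 gives two examples. All proofs are in the Appendix.

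## 2 Functional partially linear quantile regression model

Let $X$ be a centred random element of $L^2[0,1]$, a space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $Z\in\mathbb R^p$, where $p$ is fixed and $Z$ may contain an intercept. We write $|\cdot|$ for the Euclidean norm. For a fixed $\tau\in(0,1)$ the model is

$$Y=\langle\beta,X\rangle+Z^T\theta+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z)=\tau. \tag{1}$$

The error has conditional density $f(\cdot\mid X,Z)$, and we abbreviate $f=f(0\mid X,Z)$. The covariance operator $K$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $\{\phi_j\}$. Put $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_j=\langle\beta,\phi_j\rangle$.

For $t\in\mathbb R^p$ and $h\in L^2[0,1]$ define

$$\mathcal I(t,h)=\frac{E[f^2(Z^Tt+\langle X,h\rangle)^2]}{\tau(1-\tau)},\qquad v_j=\sup_{(t,h)\ne0}\frac{\langle h,\phi_j\rangle^2}{\mathcal I(t,h)}.$$

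Project each component of $Z$ onto the closure of $\{\langle X,h\rangle:h\in L^2[0,1]\}$ in $L^2(f^2dP)$. Call the residual vector $\eta$, and let $\Sigma_f=E[f^2\eta\eta^T]$.

**Remark 1** In a finite dimensional quantile regression on a vector $W$, the efficiency bound is $\tau(1-\tau)(E[f^2WW^T])^{-1}$ (Newey and Powell 1990). Treat all but finitely many $\gamma_j$ as known, and let the number of unknown ones grow. The bounds for $\gamma_j$ and $\theta$ then increase to $v_j$ and $\tau(1-\tau)\Sigma_f^{-1}$. These limits are what we call the efficient variances.

A *filter* is a sequence $1\ge q_1\ge q_2\ge\dots\ge0$. Our benchmark for the slope is

$$R_n(\beta)=\inf_{q}\sum_{j\ge1}\Big\{(1-q_j)^2\gamma_j^2+\frac{q_j^2v_j}{n}\Big\}. \tag{2}$$

The infimum covers every truncation level and every Tikhonov or Pinsker filter, chosen with knowledge of $\beta$.

## 3 Estimation methods

We observe $n$ independent copies of $(X,Z,Y)$. Put

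$$\ell=\log n,\qquad \omega=\exp(\sqrt{\ell}).$$

Call an integer *dyadic* if it is a power of two, and let $M$ be the largest dyadic integer not exceeding $n^{1/3}/\omega$. Split the sample into two parts $I_1,I_2$ of size $n_1=n_2=\lfloor n(1-1/\ell)/2\rfloor$ and a pilot part $I_0$ of size $n_0=n-2n_1$.

**Fits.** Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=n_0^{-1}\sum_{I_0}X_i\otimes X_i$, with $\{\hat\phi_j\}$ completed to an orthonormal basis. For $D\le M$ set

$$W^D=\big(Z^T,\ \hat\lambda_1^{-1/2}\langle X,\hat\phi_1\rangle,\dots,\hat\lambda_D^{-1/2}\langle X,\hat\phi_D\rangle\big)^T.$$

With $\rho_\tau(u)=u\{\tau-1(u<0)\}$, choose

$$\hat\alpha_\nu^D\in\arg\min_\alpha\sum_{i\in I_\nu}w_i\,\rho_\tau(Y_i-\alpha^TW_i^D),\qquad \nu=0,1,2. \tag{3}$$

Here $w_i=1$ on $I_0$, and $w_i=\hat w(X_i,Z_i)$ on $I_1\cup I_2$, with $\hat w$ defined next.

**Weights.** Fix nested partitions $\mathcal S_n$ of $L^2[0,1]\times\mathbb R^p$ that have at most $\ell$ cells and together generate the Borel $\sigma$-field. For example, let $\mathcal S_n$ be generated by the first $\lfloor\log_2\ell\rfloor$ sets of a countable base. Let $\hat\varepsilon_i$, $i\in I_0$, be the residuals of the fit $\hat\alpha_0^M$.

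Retain a cell $S$ if it contains $N_S\ge n_0/\ell^2$ pilot observations, and for such a cell put

$$\hat f_S=\frac{\ell}{2N_S}\,\#\{i\in I_0:(X_i,Z_i)\in S,\ |\hat\varepsilon_i|\le1/\ell\}.$$

Let $\hat f_{\min}$ be the smallest of these values. Set $\hat w=\hat f_S$ on each retained cell with $\hat f_S>\hat f_{\min}+\ell^{-1/2}$, and $\hat w=\hat f_{\min}$ elsewhere.

**Scalar coefficients.** The estimator $\tilde\theta$ consists of the first $p$ coordinates of $(\hat\alpha_1^M+\hat\alpha_2^M)/2$.

**Slope function.** Pad vectors of different lengths with zeros. Let $\hat m$ be the smallest dyadic $D\le M$ such that

$$n|\hat\alpha_\nu^{D'}-\hat\alpha_\nu^{D}|^2\le\omega D'\quad\text{for all dyadic }D'\in[D,M]\text{ and }\nu=1,2. \tag{4}$$

Define endpoints $j_0=0$, $j_1=1$, $j_{k+1}=\lceil(1+1/\ell)j_k\rceil$ and blocks $B_k=\{j_{k-1}+1,\dots,j_k\}$. Let $D_k$ be the smallest dyadic integer with $D_k\ge\max(\hat m,\omega j_k)$. Discard block $k$ if $D_k>M$.

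For every other block, let $\hat\gamma_{\nu,k}$ be the vector of estimated coefficients of $\hat\phi_j$, $j\in B_k$, in the fit $\hat\alpha_\nu^{D_k}$. Its entries are $\hat\lambda_j^{-1/2}(\hat\alpha_\nu^{D_k})_{p+j}$. Put

$$\bar\gamma_k=\frac{\hat\gamma_{1,k}+\hat\gamma_{2,k}}2,\qquad d_k=\frac{\hat\gamma_{1,k}-\hat\gamma_{2,k}}2,\qquad \tilde\gamma_k=\Big(1-\frac{(1+1/\ell)|d_k|^2}{|\bar\gamma_k|^2}\Big)_+\bar\gamma_k, \tag{5}$$

with $\tilde\gamma_k=0$ if $\bar\gamma_k=0$. In the basis $\{\hat\phi_j\}$, the estimator $\tilde\beta$ has coefficients $\tilde\gamma_k$ on these blocks and zero on the discarded ones. If any step is undefined, both estimators are set to zero.

## 4 Large sample properties

The letters $c$ and $C$ denote positive constants whose values may vary. The basic conditions are as follows.

- **C1:** $E\xi_j^4\le C\lambda_j^2$ for all $j$, and $E|Z|^4<\infty$.
- **C2:** $cj^{-a}\le\lambda_j\le Cj^{-a}$ for some $a>1$.
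- **C3:** $\sum_jj^{2s}\gamma_j^2\le L$, where $L>0$, $s>0$ and $a+2s>2$.
- **C4:** Almost surely, $c\le f\le C$ and $|f(u\mid X,Z)-f|\le C\min(|u|,1)$ for all $u$.
- **C5:** $\Sigma_f$ is positive definite.

Exact constants need two more conditions.

- **C6:** At least one of the following holds.
  - (i) $E\langle X,h\rangle^4\le C\langle Kh,h\rangle^2$ for all $h$.
  - (ii) $f$ is constant, and $Z=\eta+\langle g,X\rangle$ for some $g\in(L^2[0,1])^p$.
- **C7:** $\limsup_{j}\lambda_{\lceil(1+\delta)j\rceil}/\lambda_j<1$ for every $\delta>0$.

Condition C6(i) follows from C1 when the scores are independent, so it holds for Gaussian $X$. Condition C6(ii) is the setting of Lu et al. (2014). Condition C7 allows ties. Given C2, it holds if $j^a\lambda_j$ converges, and also under the usual gap condition $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$.

Fix the law of $(X,Z)$, the function $f$ and the constants above. Let $\mathcal M$ be the class of models (1) in which $\theta$ is arbitrary, $\beta$ satisfies C3, and the error law satisfies C4 with this $f$. We take the constant in C4 large enough to admit the asymmetric Laplace density

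$$u\mapsto f\exp\big[-f\rho_\tau(u)/\{\tau(1-\tau)\}\big]. \tag{6}$$

**Theorem 1** *Assume C1–C5.*

*(a) There is a constant $C_1$ such that, for every $\delta>0$,*

$$\sup_{\mathcal M}P\big\{\|\tilde\beta-\beta\|^2>C_1R_n(\beta)+n^{\delta-1}\big\}\to0.$$

*(b) If C6 and C7 also hold, then for every $\delta>0$,*

$$\sup_{\mathcal M}P\big\{\|\tilde\beta-\beta\|^2>(1+\delta)R_n(\beta)+n^{\delta-1}\big\}\to0.$$

*(c) If C6(i) holds and $a+2s>3$, or if C6(ii) holds, then*

$$\sqrt n(\tilde\theta-\theta)\xrightarrow{d}N\big(0,\tau(1-\tau)\Sigma_f^{-1}\big).$$

**Remark 2** If $|\gamma_j|\le Cj^{-b}$, the sum in C3 is finite for every $s<b-1/2$. Taking a truncation filter in (2), part (a) gives

$$\|\tilde\beta-\beta\|^2=O_p\big(n^{-(2b-1)/(a+2b)}\big)\qquad\text{whenever } b>1/2,\ a+2b>3.$$

The range $b>a/2+1$ of Lu et al. (2014) has $a+2b>4$, so it meets every smoothness requirement of Theorem 1. Under C6(ii), the covariance in (c) equals theirs. Their rate is printed with $2b+1$ in the numerator. We read this as $2b-1$, in agreement with their approximation bounds and Kato's lower bound.

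Three of our requirements are not displayed by Lu et al.: the square on $\lambda_j$ in C1, the upper bound in C2, and C4. All three are assumed by Kato (2012). Unlike Kato, we treat a single quantile level and fully observed curves.

The next theorem shows that the constant in (b) cannot be lowered. Put $\varpi=\tau(1-\tau)/Ef^2$, and define $\mu>0$ and the value $R_n^*$ of Pinsker (1980) by

$$\frac{\varpi}{n}\sum_j\frac{j^s(1-\mu j^s)_+}{\lambda_j}=\mu L,\qquad R_n^*=\frac{\varpi}{n}\sum_j\frac{(1-\mu j^s)_+}{\lambda_j}. \tag{7}$$

By C2, $\mu^{-1/s}\asymp n^{1/(a+2s+1)}$ and $R_n^*\asymp n^{-2s/(a+2s+1)}$.

**Theorem 2** *Assume C1–C5 and C7, and suppose that the $\xi_j$ are independent. Then $\lambda_jv_j\to\varpi$, and for every $\delta\in(0,1)$,*

$$\sup_{\mathcal M}P\{\|\tilde\beta-\beta\|^2>(1+\delta)R_n^*\}\to0,$$

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal M}P\{\|\hat\beta-\beta\|^2>(1-\delta)R_n^*\}>0.$$

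*The infimum is over all estimators, including those that know $s$, $L$, $\theta$, $f$ and the law of $(X,Z)$.*

Thus, in this setting, ignorance of all these quantities costs nothing to first order. We do not claim uniformity over the function $f$.

## 5 Examples

The tuning sequences in Sect. 3 were chosen to keep the proofs short and are far too conservative for ordinary sample sizes. The theorems describe what is attainable asymptotically. We therefore illustrate them by calculation and report no simulations.

**Gain from filtering.** Suppose $\gamma_j^2\sim Aj^{-2b}$ and $v_j\sim Bj^a$. The filter $q_j=\{1+(j/m)^{a+2b}\}^{-1}$ with $m=(nA/B)^{1/(a+2b)}$ is asymptotically optimal in (2). By Riemann sums, the ratio of $R_n(\beta)$ to the best value of (2) over truncation filters tends to

$$\frac{\pi x(1-x)}{\sin\pi x}<1,\qquad x=\frac{a+1}{a+2b}.$$

The bound in Theorem 1(b) is then strictly below the risk of ideal truncation.

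**Gain from weighting.** Take independent covariates of the kind simulated by Lu et al. (2014): a Brownian motion $X$, a standard normal $Z_1$ and a Bernoulli$(1/2)$ variable $Z_2$. Let $\tau=1/2$, and let $\varepsilon$ be $1+2Z_2$ times an independent standard Cauchy variable. Here $a=2$, so Theorem 2 applies for every $s>0$, with $\varpi=9\pi^2/20$. This is one fifth of the noise level obtained from the lower bound on $f$.

For $s>1/2$, the asymptotic variance of $\tilde\theta_1$ is also $9\pi^2/20$. Unweighted median regression has variance $9\pi^2/16$ even when $\beta$ is known.

## Appendix

Conditions C1–C5 hold throughout. "Whp" means with probability tending to one uniformly over $\mathcal M$. We often use $\ell^C=o(\omega^c)$ and $\omega^C=o(n^c)$. Let $\mathbb P_\nu$ denote the average over $I_\nu$, and $E_0$ the expectation over a new observation with the pilot sample fixed. Write $\psi(u)=\tau-1(u<0)$, $\psi_i=\psi(\varepsilon_i)$ and $f_i=f(0\mid X_i,Z_i)$.

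Let $\Pi_m$ and $\hat\Pi_m$ project onto the first $m$ true and empirical eigenfunctions, and let $\hat{\mathcal V}_m$ be the range of $\hat\Pi_m$. Set

$$T(m)=\|\beta-\Pi_m\beta\|^2,\quad \hat T(m)=\|\beta-\hat\Pi_m\beta\|^2,\quad V(m)=\sum_{j\le m}v_j,\quad A_D=n\lambda_D\hat T(D).$$

Put $\gamma_j^*=\langle\beta,\hat\phi_j\rangle$ and $\alpha^D=(\theta^T,\hat\lambda_1^{1/2}\gamma_1^*,\dots,\hat\lambda_D^{1/2}\gamma_D^*)^T$. Then

$$Y_i=(\alpha^D)^TW_i^D+r_i+\varepsilon_i,\qquad r_i=\langle X_i,\beta-\hat\Pi_D\beta\rangle.$$

By C4 and C5, $E(Z^Tt+\langle X,h\rangle)^2\ge c|t|^2$. The same expectation is at least $\frac12\langle Kh,h\rangle-C|t|^2$. Hence

$$E(Z^Tt+\langle X,h\rangle)^2\asymp\mathcal I(t,h)\asymp|t|^2+\langle Kh,h\rangle,\qquad v_j\asymp j^a. \tag{8}$$

Let $m_n$ be the smallest integer $m\ge\omega^2$ with $T(m)\le m^{a+1}/n$, and put $\bar R=m_n^{a+1}/n$. By C3, $m_n\le Cn^{1/(a+2s+1)}$, so $\bar R\to0$ and $\omega^Cm_n=o(M)$. Moreover,

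$$R_n(\beta)\le C\bar R,\qquad \bar R\le C\{R_n(\beta)+\omega^{2a+2}/n\}. \tag{9}$$

The first bound follows by truncating at $m_n$. For the second, any filter has risk at least $\{T(m)+V(m)/n\}/4$, where $m=\#\{j:q_j>1/2\}$. If $m_n>\lceil\omega^2\rceil$, this is at least $c(m_n-1)^{a+1}/n$ for every $m$.

**Lemma 1** *Whp the following hold for all $D\le M$ and $\nu=0,1,2$.*

*(i) $|\hat\lambda_D/\lambda_D-1|\le2n^{-1/7}$.*

*(ii) The eigenvalues of $E_0W^D(W^D)^T$ and $\mathbb P_\nu W^D(W^D)^T$ lie in $[c,C]$. Also $E_0|W^D|^4\le CM^2$ and $\mathbb P_\nu|W^D|^4\le C\ell M^2$.*

*(iii) If $h\perp\hat{\mathcal V}_D$, then $\langle Kh,h\rangle+\mathbb P_\nu\langle X,h\rangle^2\le C\lambda_D\|h\|^2$.*

*Proof* Put $K_+=K+\lambda_MI$ and $\chi=(Z,K_+^{-1/2}X)$. Since $\sum_j\lambda_j/(\lambda_j+\lambda_M)\le CM$, Minkowski's inequality and C1 give $E\|\chi\|^4\le CM^2$. In the same way $E\|X\|^4<\infty$.

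The squared Hilbert–Schmidt norm of $(\mathbb P_\nu-E)\chi\otimes\chi$ has mean at most $C\ell M^2/n=o(n^{-1/3})$. Thus whp

$$\|(\mathbb P_\nu-E)\chi\otimes\chi\|\le n^{-1/7},\qquad \mathbb P_\nu\|\chi\|^4\le\ell M^2. \tag{10}$$

In particular,

$$\|K_+^{-1/2}(\hat K-K)K_+^{-1/2}\|\le n^{-1/7}, \tag{11}$$

and the min–max principle gives (i).

For $x=(t,x_1,\dots,x_D)$ let $h=\sum_jx_j\hat\lambda_j^{-1/2}\hat\phi_j$. Then $x^TW^D=\langle\chi,(t,K_+^{1/2}h)\rangle$. By (11) and (i),

$$\langle K_+h,h\rangle\le C\sum_jx_j^2,\qquad \langle Kh,h\rangle=(1+o(1))\sum_jx_j^2.$$

Hence $|W^D|\le C\|\chi\|$, and (ii) follows from (8) and (10).

Both terms in (iii) are at most $2\langle K_+h,h\rangle\le4(\hat\lambda_D+\lambda_M)\|h\|^2$. □

The next lemma uses the operator equation behind the theorem of Davis and Kahan (1970).

**Lemma 2** *Let $\kappa=\min(2s,1)$. Fix $c_0\in(0,1)$ and a nonrandom set of $O(\ell^2)$ pairs $m<m'\le M$ with $\lambda_{m'}\le(1-c_0)\lambda_m$. Whp every pair satisfies*

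$$\|(I-\Pi_{m'})\hat\Pi_m\|\le Cn^{-1/7},\qquad \hat T(m')^{1/2}\le T(m)^{1/2}+\ell^C(m^{a+1-\kappa}/n)^{1/2}.$$

*Under C6(i), the exponent $a+1-\kappa$ may be replaced by $a-\kappa$.*

*Proof* Let $Q=I-\Pi_{m'}$. Taking inverses on the relevant finite dimensional ranges,

$$Q\hat\Pi_m=(KQ)(Q\hat\Pi_m)(\hat K^{-1}\hat\Pi_m)+Q(\hat K-K)\hat K^{-1}\hat\Pi_m.$$

The first term has norm at most $(1-c_0/2)\|Q\hat\Pi_m\|$. The second has norm at most $Cn^{-1/7}$ by (11), because $\|QK_+^{1/2}\|\le C\lambda_m^{1/2}$ and $\|K_+^{1/2}\hat K^{-1}\hat\Pi_m\|\le C\lambda_m^{-1/2}$. This proves the first claim.

Now exchange the roles of $K$ and $\hat K$ and iterate. With $\hat Q=I-\hat\Pi_{m'}$,

$$\hat Q\Pi_m\beta=-\sum_{k\ge0}(\hat K/\lambda_m)^k\hat Q(\hat K-K)h_k,\qquad h_k=\lambda_m^kK^{-k-1}\Pi_m\beta.$$

Its norm is at most $\Xi_m=\sum_k(1-c_0/2)^k\|(\hat K-K)h_k\|$. Each $h_k$ is nonrandom and satisfies $|\langle h_k,\phi_j\rangle|\le1(j\le m)|\gamma_j|/\lambda_j$. Therefore

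$$n_0E\|(\hat K-K)h_k\|^2\le C(E\langle X,h_k\rangle^4)^{1/2}\le Cm\sum_{j\le m}\gamma_j^2/\lambda_j\le Cm^{a+1-\kappa}.$$

The middle step uses C1 with the Minkowski and Cauchy–Schwarz inequalities. Under C6(i) its factor $m$ is not needed. By Markov's inequality, whp $\Xi_m\le\ell^3E\Xi_m$ for all pairs. Finally, $\hat T(m')^{1/2}\le T(m)^{1/2}+\|\hat Q\Pi_m\beta\|$. □

By C2 there is an integer $k_0\ge2$ with $\lambda_{k_0m}\le\lambda_m/2$ for all $m$. Let $D^\circ$ be the smallest dyadic integer with $D^\circ\ge k_0m_n$. Lemma 2 and monotonicity show that whp

$$\hat T(D)\le C\bar R\quad\text{and}\quad A_D\le Cm_n\le CD\qquad(D^\circ\le D\le M). \tag{12}$$

**Lemma 3** *Let*

$$\zeta_\nu^D=\{\mathbb P_\nu wfW^D(W^D)^T\}^{-1}\,\mathbb P_\nu wW^D\psi(\varepsilon).$$

*Take $\nu=0$, or take $\nu\in\{1,2\}$ and suppose that $c\le\hat w\le C$ whp. Then whp, for all dyadic $D\in[D^\circ,M]$,*

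$$n_\nu|\hat\alpha_\nu^D-\alpha^D|^2\le4\ell^4D,\qquad n_\nu|\hat\alpha_\nu^D-\alpha^D-\zeta_\nu^D|^2\le CA_D+\ell^CD\omega^{-3/2}.$$

*Proof* Condition on all covariates, and also on the pilot sample if $\nu\ne0$. Sums run over $I_\nu$. Put $x_i=W_i^D/\sqrt{n_\nu}$ and $u_i(y)=x_i^Ty-r_i$. By Lemma 1 and (12), the eigenvalues of $\sum x_ix_i^T$ lie in $[c,C]$, and

$$\sum|x_i|^4\le\ell^CM^2/n,\qquad \sum r_i^2\le CA_D\le CD.$$

The vector $\hat y=\sqrt{n_\nu}(\hat\alpha_\nu^D-\alpha^D)$ minimizes the convex function

$$F(y)=\sum w_i\{\rho_\tau(\varepsilon_i-u_i(y))-\rho_\tau(\varepsilon_i-u_i(0))\}.$$

We compare it with the quadratic

$$F_0(y)=-\sum w_i\psi_ix_i^Ty+\tfrac12\sum w_if_i\{u_i(y)^2-u_i(0)^2\}.$$

The minimizer $y_0$ of $F_0$ satisfies $|y_0-\sqrt{n_\nu}\zeta_\nu^D|^2\le CA_D$ and $E|y_0|^2\le CD$.

The identity of Knight (1998) states that

$$\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)=-u\psi_i+G_i(u),\qquad G_i(u)=\int_0^u\{1(\varepsilon_i\le z)-1(\varepsilon_i\le0)\}\,dz.$$

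By C4, $|EG_i(u)-f_iu^2/2|\le C\min(|u|^3,u^2)$. On the ball $|y|\le H:=2\ell^2\sqrt D$ we therefore have

$$|E(F-F_0)(y)|\le C\sum(|x_i^Ty|^3+r_i^2)\le CH^3\Big(\sum|x_i|^4\Big)^{1/2}+CA_D\le\ell^CD\omega^{-3/2}+CA_D.$$

On this ball $|u_i(y)|\le b_i:=H|x_i|+|r_i|$, and $\sum b_i^2\le\ell^CD^2$. On $[-b_i,b_i]$ the function $G_i$ is Lipschitz with constant $1(|\varepsilon_i|\le b_i)$, whose mean is at most $Cb_i$.

We apply symmetrization and then, given the errors, the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). The latter says that applying 1-Lipschitz maps vanishing at zero to the summands at most doubles the expected absolute supremum of a Rademacher sum. This gives

$$E\sup_{|y|\le H}|(F-F_0)(y)-E(F-F_0)(y)|\le CH\Big(\sum|x_i|^2b_i\Big)^{1/2}\le CH\Big(\sum|x_i|^4\sum b_i^2\Big)^{1/4}\le\ell^CDn^{-1/12}.$$

By Markov's inequality, outside an event of probability $O(\ell^{-2})$ we have $|y_0|\le H/2$ and

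$$\sup_{|y|\le H}|F-F_0|\le\Delta:=CA_D+\ell^CD\omega^{-3/2}=O(D).$$

We finish with the convexity argument of Hjort and Pollard (1993). Since $F_0(y)-F_0(y_0)\ge c|y-y_0|^2$, we have $F(y)>F(y_0)$ on the sphere $|y-y_0|=C'\sqrt\Delta$ for a large constant $C'$. This sphere lies inside the ball, so $|\hat y-y_0|\le C'\sqrt\Delta$. A union bound over the $O(\ell)$ values of $D$ completes the proof. □

**Lemma 4** *Whp, $c\le\hat w\le C$ and $E_0|\hat w-f|=o(1)$. If $f$ is constant, then whp so is $\hat w$. Under C6, with $W=W^M$ and $\nu=1,2$, whp both $\mathbb P_\nu\hat wfWW^T$ and $\mathbb P_\nu\hat w^2WW^T$ are within $o(1)$ of $E_0f^2WW^T$ in operator norm.*

*Proof* Lemma 3 with $\nu=0$ gives $\sum_{I_0}(\hat\varepsilon_i-\varepsilon_i)^2\le\ell^CM$. So at most $\ell^CM$ pilot residuals differ from their errors by more than $\ell^{-2}$.

Consider the events $S$ and $S\cap\{|\varepsilon|\le\ell^{-1}\pm\ell^{-2}\}$ for $S\in\mathcal S_n$. There are at most $3\ell$ of them. By Chebyshev's inequality, whp their pilot frequencies are all within $n^{-1/4}$ of their probabilities. By C4,

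$$P(S\cap\{|\varepsilon|\le\ell^{-1}\pm\ell^{-2}\})=P(S)\{2E(f\mid S)/\ell+O(\ell^{-2})\}.$$

Hence $\hat f_S=E(f\mid S)+O(1/\ell)$ on all retained cells. At least one cell is retained, and the others have total probability $O(1/\ell)$. By martingale convergence, $E(f\mid\mathcal S_n)\to f$ in $L^1$. The first two assertions now follow from the definition of $\hat w$.

By Lemma 1(ii), the two matrix averages differ from their $E_0$-means by $O_p(M/\sqrt n)$. For a unit vector $x$, the quadratic forms of these means differ from that of $E_0f^2WW^T$ by at most $CE_0[|\hat w-f|(x^TW)^2]$. Under C6(i) this is $o(1)$ by the Cauchy–Schwarz inequality, since $E_0(x^TW)^4\le C$. Under C6(ii), $\hat w-f$ is a constant that tends to zero. □

**Lemma 5** *Let $\tilde\gamma$ be obtained by rule (5) from vectors $\bar\gamma=\gamma+e$ and $d$. Then $|\tilde\gamma-\gamma|\le|e|+2|d|$. Suppose further that, for some $\sigma>0$,*

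$$\big||e|^2-\sigma^2\big|+\big||d|^2-\sigma^2\big|\le C\ell^{-2}\sigma^2,\qquad |\gamma^Te|\le C\ell^{-2}|\gamma|\sigma. \tag{13}$$

*Then for large $n$,*

$$|\tilde\gamma-\gamma|^2\le(1+C/\ell)\min_{0\le q\le1}\{(1-q)^2|\gamma|^2+q^2\sigma^2\}.$$

*Proof* The first claim holds because $|\tilde\gamma-\bar\gamma|=\min\{|\bar\gamma|,(1+1/\ell)|d|^2/|\bar\gamma|\}\le2|d|$.

The minimum in the second claim equals $r=|\gamma|^2\sigma^2/(|\gamma|^2+\sigma^2)$ and is attained at $q^*=|\gamma|^2/(|\gamma|^2+\sigma^2)$. By (13), $|\bar\gamma|^2=(|\gamma|^2+\sigma^2)\{1+O(\ell^{-2})\}$.

If $|\gamma|^2\le\sigma^2/(2\ell)$, then $\tilde\gamma=0$ and the loss is $|\gamma|^2\le(1+1/\ell)r$. Otherwise, the factor $\hat q$ in (5) satisfies $|\hat q-q^*|\le C(1-q^*)/\ell$. By (13), the loss is then at most

$$(1+C\ell^{-2})\{r+(\hat q-q^*)^2(|\gamma|^2+\sigma^2)\}\le(1+C\ell^{-2})\,r\,\{1+C\ell^{-2}\sigma^2/|\gamma|^2\}\le(1+C/\ell)r.\qquad\square$$

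**Proof of Theorem 1(a)** For $D^\circ\le D\le D'\le M$ we have $n|\alpha^{D'}-\alpha^D|^2\le CA_D\le CD$. By Lemmas 3 and 4, $D^\circ$ therefore satisfies (4) whp, so $\hat m\le D^\circ$.

Write $\gamma_{(k)}^*=(\gamma_j^*)_{j\in B_k}$. Only $O(\ell^2)$ blocks are not discarded. Call a block *low* if $\omega j_k<D^\circ$, and *high* otherwise.

*Low blocks.* Here $\hat m\le D_k\le D^\circ$. Two applications of (4) at $D=\hat m$, together with Lemma 3 at $D^\circ$, give

$$n|\hat\alpha_\nu^{D_k}-\alpha^{D^\circ}|^2\le C\omega D^\circ.$$

By the first claim of Lemma 5,

$$|\tilde\gamma_k-\gamma_{(k)}^*|^2\le C\omega D^\circ j_k^a/n\le C\omega^{1-a}\bar R.$$

Since $a>1$, the low blocks contribute $o(\bar R)$ in total.

*High blocks that are not discarded.* Here $D_k$ is the nonrandom dyadic integer in $[\omega j_k,2\omega j_k)$, and $|B_k|\ge j_k/(2\ell)\ge\omega/(2\ell)$.

Take the block coordinates of $(\zeta_1^{D_k}\pm\zeta_2^{D_k})/2$ and divide them by $\hat\lambda_j^{1/2}$. Call the resulting vectors $e_k^\pm$. Given the covariates and the pilot sample, they are centred and have a common covariance matrix $\Omega_k$, whose eigenvalues are all of order $j_k^a/n$. Put

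$$\sigma_k^2=\operatorname{tr}\Omega_k\asymp|B_k|j_k^a/n.$$

Both vectors are linear in the independent bounded variables $\psi_i$. Hence

$$\operatorname{Var}|e_k^\pm|^2\le C\operatorname{tr}\Omega_k^2\le C\sigma_k^4/|B_k|,\qquad \operatorname{Var}(\gamma_{(k)}^{*T}e_k^+)\le C|\gamma_{(k)}^*|^2\sigma_k^2/|B_k|.$$

By Chebyshev's inequality, whp (13) holds in all these blocks with $(\gamma,e,d,\sigma)=(\gamma_{(k)}^*,e_k^+,e_k^-,\sigma_k)$.

Let $z_k=|\bar\gamma_k-\gamma_{(k)}^*-e_k^+|+|d_k-e_k^-|$. By Lemma 3 and (12),

$$z_k^2\le\frac{Cj_k^a}{n}\big(A_{D_k}+\ell^Cj_k\omega^{-1/2}\big)\le C\omega^{-a}\bar R+\ell^C\omega^{-1/2}\sigma_k^2.$$

If $z_k\le\ell^{-2}\sigma_k$, then (13) also holds for $e=\bar\gamma_k-\gamma^*_{(k)}$ and $d=d_k$, and the second claim of Lemma 5 applies. Otherwise the display forces $z_k^2\le C\omega^{-a}\bar R$. The first claim of Lemma 5 then bounds the loss in the block by $C\ell^4\omega^{-a}\bar R$, so blocks of this second kind contribute $o(\bar R)$ in total.

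A discarded block contributes exactly $|\gamma_{(k)}^*|^2$. Consequently, whp,

$$\|\tilde\beta-\beta\|^2\le(1+C/\ell)\sum_{k\text{ high}}\big\{(1-q_{(k)})^2|\gamma_{(k)}^*|^2+q_{(k)}^2\sigma_k^2\big\}+o(\bar R), \tag{14}$$

simultaneously for all $q_{(k)}\in[0,1]$ that vanish on discarded blocks.

The choice $q_{(k)}=1(j_{k-1}<D^\circ)$ and (12) bound the right side by $C\bar R$. Part (a) follows from (9). □

**Proof of Theorem 1(b)** Fix $\delta\in(0,1)$. We convert a nearly optimal filter in (2) into a choice of $q_{(k)}$ in (14).

*Variances.* Let $N$ be the smallest dyadic integer with $N\ge\omega^2m_n$, so that $N\le M$ for large $n$. Let $(t_l,h_l)$, $l\le p+N$, be an $\mathcal I$-orthonormal basis of $\mathbb R^p\times\hat{\mathcal V}_N$. For $j,m\le N$ define

$$\hat v_j=\sup_{t\in\mathbb R^p,\,h\in\hat{\mathcal V}_N}\frac{\langle h,\hat\phi_j\rangle^2}{\mathcal I(t,h)}=\sum_l\langle h_l,\hat\phi_j\rangle^2,\qquad \hat V(m)=\sum_{j\le m}\hat v_j.$$

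By Lemma 4, uniformly in $D\le M$, the conditional covariance of $(\zeta_1^D+\zeta_2^D)/2$ is at most

$$(1+o(1))\,\frac{\tau(1-\tau)}{n}\,\{E_0f^2W^D(W^D)^T\}^{-1}.$$

After division by $\hat\lambda_j$, the $(p+j)$th diagonal entry of $\tau(1-\tau)\{E_0f^2W^D(W^D)^T\}^{-1}$ is the supremum defining $\hat v_j$, with $\hat{\mathcal V}_D$ in place of $\hat{\mathcal V}_N$. Therefore every high block with $D_k\le N$ satisfies

$$\sigma_k^2\le(1+o(1))\,n^{-1}\sum_{j\in B_k}\hat v_j. \tag{15}$$

The definition of $v_j$ gives $\sum_l\langle h_l,\phi_j\rangle^2\le v_j$, and Lemma 1 gives $\sum_l\|h_l\|^2\le CN^{a+1}$. By the triangle inequality,

$$\hat V(m)^{1/2}\le V(m')^{1/2}+C\|\hat\Pi_m(I-\Pi_{m'})\|\,N^{(a+1)/2}. \tag{16}$$

*Change of basis.* For $0\le m\le\ell m_n$ define three integers:

- $m^+$ is the first block endpoint that is at least $\max(m,\omega)$;
- $J(m)$ is the first block endpoint that is at least $(1+\delta)m^+$;
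- $m'=\lceil(1+\delta)J(m)\rceil$.

The map $J$ is nondecreasing, and $m'\le(1+4\delta)\max(m,\omega)$ for large $n$. By (8), $V(m')\le(1+C\delta)V(m)+C\omega^{a+1}$.

By C7, Lemma 2 applies to the $O(\ell^2)$ pairs $(m^+,J(m))$ and $(J(m),m')$. Note that $\ell^Cm_n^{-\kappa}\to0$ and $n^{-2/7}N^{a+1}=o(m_n^{a+1})$. Using (16), we obtain whp, uniformly in $m\le\ell m_n$,

$$\hat T(J(m))\le(1+\delta)T(m)+o(\bar R),\qquad \frac{\hat V(J(m))}{n}\le(1+C\delta)\frac{V(m)}{n}+o(\bar R). \tag{17}$$

The constant $C$ here does not depend on $\delta$.

*The filter.* Choose a filter $q$ whose risk in (2) is at most $R_n(\beta)+\bar R/\ell$. By monotonicity and (9), $q_j^2V(j)\le Cm_n^{a+1}$. Hence $q_j\le C/\ell$ for $j>\ell m_n$. Setting these entries to zero multiplies the risk by at most $1+o(1)$, so we do so.

With $m(u)=\#\{j:q_j>u\}$, the risk of $q$ equals

$$\int_0^1\{2(1-u)T(m(u))+2uV(m(u))/n\}\,du. \tag{18}$$

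Let $q_j'$ be the length of the interval $\{u\in(0,1):J(m(u))\ge j\}$. This filter is constant on blocks. It vanishes for $j>5\ell m_n$, so every block in its support has $D_k\le N$. The sum

$$\sum_j\{(1-q_j')^2\gamma_j^{*2}+q_j'^2\hat v_j/n\}$$

equals (18) with $\hat T\circ J$ and $\hat V\circ J$ in place of $T$ and $V$. Inserting $q'$ in (14) and using (15) and (17), we get whp

$$\|\tilde\beta-\beta\|^2\le(1+C\delta)R_n(\beta)+o(\bar R).$$

Since $\delta$ is arbitrary, (9) proves (b). □

**Proof of Theorem 1(c)** Fix $\nu\in\{1,2\}$ and sum over $I_\nu$. Let $(\hat\theta,\hat\beta)$ be the parameters given by $\hat\alpha_\nu^M$. Put $\hat h=\hat\beta-\beta$ and $u_i=Z_i^T(\hat\theta-\theta)+\langle X_i,\hat h\rangle$. By Lemmas 1 and 3 and (12), whp

$$\sum u_i^2+n\langle K\hat h,\hat h\rangle\le\ell^CM. \tag{19}$$

*Step 1: an approximately orthogonal regressor.* We construct $\eta^*=Z-\langle g^*,X\rangle$, where $g^*\in\hat{\mathcal V}_M^{\,p}$ depends on the data only through the pilot sample. With $\Lambda(h)=E_0[\hat wf\eta^*\langle X,h\rangle]$, it will satisfy

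$$E_0|\eta^*|^4=O_p(1),\qquad E_0|\eta^*-\eta|^2=o_p(1),\qquad \Lambda(\hat h)=o_p(n^{-1/2}). \tag{20}$$

Under C6(ii), take $g^*=\hat\Pi_Mg$. The first property follows from $E\|X\|^4<\infty$, and Lemma 1(iii) gives $E_0|\eta^*-\eta|^2\le C\lambda_M$. Since $\hat wf$ is constant and $E[\eta\langle X,h\rangle]=0$, (19) yields

$$|\Lambda(\hat h)|\le\ell^C(\lambda_MM/n)^{1/2}=o(n^{-1/2}).$$

Under C6(i), let $\mathcal P$ be the projection in $L^2(\hat wf\,dP)$ onto $\{\langle X,h\rangle:h\in\hat{\mathcal V}_M\}$, and take $\eta^*=Z-\mathcal PZ$. The first property follows from C6(i).

For the second, note that $\eta^*-\eta=(I-\mathcal P)(Z-\eta)-\mathcal P\eta$. The vector $Z-\eta$ is an $L^2$-limit of vectors $\langle g_0,X\rangle$ with $g_0$ fixed. For each of these, Lemma 1(iii) gives $(I-\mathcal P)\langle g_0,X\rangle\to0$ in $L^2$. Also, the $f^2$-orthogonality of $\eta$ and Lemma 4 give

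$$E_0|\mathcal P\eta|^2\le CE_0|(\hat w-f)\eta|^2=o_p(1).$$

For the third, $\Lambda$ vanishes on $\hat{\mathcal V}_M$, so $n|\Lambda(\hat h)|^2\le CA_M$. Lemma 2 for the pair $(\lfloor M/k_0\rfloor,M)$ gives

$$A_M\le CnM^{-a-2s}+\ell^CM^{-\kappa}\to0,$$

because $a+2s>3$. This proves (20).

*Step 2: linearization.* Condition on the covariates and the pilot sample. By (20), we may assume $\sum|\eta_i^*|^4\le\ell n$.

The errors have densities, so almost surely at most $M+p$ fitted residuals vanish. As $\eta^*$ is linear in $W^M$, the subgradient condition for (3) and Hölder's inequality give

$$\Big|\sum w_i\eta_i^*\psi(\varepsilon_i-u_i)\Big|\le CM^{3/4}(\ell n)^{1/4}=o(\sqrt n). \tag{21}$$

Let $F_i$ be the conditional distribution function of $\varepsilon_i$. In the notation of Lemma 3 with $D=M$, we claim that

$$\sup_{|y|\le H}\Big|\sum w_i\eta_i^*\{1(\varepsilon_i<u_i(y))-1(\varepsilon_i<0)-F_i(u_i(y))+\tau\}\Big|=o_p(\sqrt n). \tag{22}$$

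Terms with $|\eta_i^*|>b_n:=n^{1/6}\omega^{1/2}$ contribute at most $C\ell nb_n^{-3}=o(\sqrt n)$. For the others, treat the positive and negative parts of each coordinate of $\eta_i^*$ separately.

Take a $1/n$-net of the ball, with logarithmic cardinality at most $CM\ell$. Since $|x_i|\le C$, the indicators at $y$ lie between those with thresholds $u_i(y')\pm C/n$, where $y'$ is a nearest net point. These shifts change the mean of the sum by at most $\ell^C$. At each net point, with either shift, the variance is at most

$$C\sum|\eta_i^*|^2(|u_i(y')|+1/n)\le\ell^C\sqrt{nM}.$$

Bernstein's inequality and a union bound now bound the supremum, with probability tending to one, by

$$\ell^C(n^{1/4}M^{3/4}+b_nM)\le\ell^C\omega^{-1/2}\sqrt n.$$

This proves (22).

By C4, $|F_i(u)-\tau-f_iu|\le C|u|^{3/2}$. By Hölder's inequality and (19),

$$\sum|\eta_i^*||u_i|^{3/2}\le\ell^Cn^{1/4}M^{3/4}=o(\sqrt n).$$

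Combining this with (21) and (22) gives

$$\sum w_if_i\eta_i^*u_i=\sum w_i\eta_i^*\psi_i+o_p(\sqrt n). \tag{23}$$

*Step 3: the limit.* Consider the centred sum $\sum w_if_i\eta_i^*\langle X_i,\hat h\rangle-n_\nu\Lambda(\hat h)$, and split

$$\hat h=(\hat\beta-\hat\Pi_M\beta)-(\beta-\hat\Pi_M\beta).$$

The centred sum of the matrices $w_if_i\eta_i^*(W_i^M)^T$ has Frobenius norm $O_p(\sqrt{nM})$. By Lemma 3, the first part therefore contributes $O_p(\ell^CM)$. The second part is fixed given the pilot sample, and contributes $O_p(\{n\hat T(M)\}^{1/2})$. Both contributions are $o_p(\sqrt n)$, and so is $n_\nu\Lambda(\hat h)$.

By (20) and Lemma 4, $E_0|\hat w\eta^*-f\eta|^2=o_p(1)$. Hence

$$\mathbb P_\nu\hat wf\eta^*Z^T\xrightarrow{p}E[f^2\eta Z^T]=\Sigma_f,\qquad \sum(w_i\eta_i^*-f_i\eta_i)\psi_i=o_p(\sqrt n).$$

Equation (23) becomes

$$\hat\theta-\theta=\Sigma_f^{-1}\,\mathbb P_\nu f\eta\psi(\varepsilon)+o_p(n^{-1/2}).$$

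Average over $\nu=1,2$. Since $2n_1/n\to1$, the central limit theorem proves (c). □

**Proof of Theorem 2** Independence and C1 imply C6(i), by expanding the fourth moment.

*The efficient variances.* Put $\bar\xi_j=\xi_j/\sqrt{\lambda_j}$. By the definition of $v_j$,

$$\frac{\tau(1-\tau)}{\lambda_jv_j}=E[f^2\bar\xi_j^2]-\sup_x\frac{(E[f^2\bar\xi_jx])^2}{E[f^2x^2]},$$

where $x=Z^Tt+\langle X,h\rangle$ with $h\perp\phi_j$.

Let $\varphi_k=E(f^2\mid\xi_1,\dots,\xi_k)$, which converges in $L^2$ to $E(f^2\mid X)$. For $j>k$ and $h\perp\phi_j$, independence gives

$$E[\varphi_k\bar\xi_j^2]=Ef^2,\qquad E[\varphi_k\bar\xi_j\langle X,h\rangle]=0.$$

Take $k=j-1$ and use C6(i) with Hölder's inequality. This shows that $E[f^2\bar\xi_j^2]\to Ef^2$, and that $E[f^2\bar\xi_j\langle X,h\rangle]=o(\langle Kh,h\rangle^{1/2})$ uniformly in $h\perp\phi_j$. Bessel's inequality gives $E[f^2\bar\xi_jZ]\to0$. By (8), the supremum above tends to zero, so $\lambda_jv_j\to\varpi$.

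*Upper bound.* Let $q_j=(1-\mu j^s)_+$ and $\sigma_j^2=\varpi/(n\lambda_j)$. By C3 and (7),

$$R_n(\beta)\le\mu^2L+(1+o(1))\sum_j\sigma_j^2q_j^2=(1+o(1))R_n^*.$$

Now apply Theorem 1(b) with a sufficiently small value of its $\delta$.

*Lower bound.* We use the van Trees approach to Pinsker's bound (see Belitser and Levit 1995). Take $\theta=0$ and the error density (6). The sample Fisher information for $\gamma_j$ is

$$\frac{nE[f^2\xi_j^2]}{\tau(1-\tau)}=(1+o(1))\,\sigma_j^{-2}\qquad(j\to\infty).$$

Fix a small $\delta'>0$ and put $m=\mu^{-1/s}$. Let $U_j$ be independent, with a common symmetric, smooth, compactly supported density that has variance one and Fisher information at most $1+\delta'$. A smoothly truncated and rescaled normal density will do. Define a prior by

$$\gamma_j=t_jU_j,\qquad t_j^2=(1-\delta')\frac{\sigma_j^2q_j}{1-q_j}\qquad(\delta'm\le j<m),$$

and $\gamma_j=0$ for all other $j$.

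By (7), $E\sum_jj^{2s}\gamma_j^2\le(1-\delta')L$. The summands are independent and each is $O(1/m)$. So C3 holds with prior probability tending to one.

Given an estimator $\hat\beta$, clip $\langle\hat\beta,\phi_j\rangle$ to the support interval of $\gamma_j$ and call the result $\check\gamma_j$. Put $\mathcal L=\sum_{\delta'm\le j<m}(\check\gamma_j-\gamma_j)^2$. Then $\mathcal L\le\|\hat\beta-\beta\|^2$. Since $1-q_j\ge(\delta')^s$ in this range, also $\mathcal L\le C_{\delta'}R_n^*$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean sample information and the prior information. Apply it to each $\gamma_j$, conditionally on the others. For large $n$,

$$E\mathcal L\ge\sum_{\delta'm\le j<m}\big\{(1+\delta')(\sigma_j^{-2}+t_j^{-2})\big\}^{-1}\ge\frac{1-\delta'}{1+\delta'}\sum_{j\ge\delta'm}\sigma_j^2q_j\ge(1-C\delta')R_n^*.$$

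It follows that

$$P\{\mathcal L>(1-\delta)R_n^*\}\ge(\delta-C\delta')/C_{\delta'},$$

which is positive for small $\delta'$. Subtracting the vanishing prior probability that C3 fails completes the proof. □
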